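# The Price of On-Average Unbiased Gradient Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** U-Clip (Elesedy and Hutter, 2023) keeps every update inside a clip region while keeping the cumulative bias bounded. Its guarantees deteriorate as the margin $\alpha$ between the mean gradient and the edge of the region shrinks. We determine how far these guarantees can be improved by any clipping rule, with arbitrary memory and randomness. With the other scales fixed and $\alpha\ge T^{-1/2}$, the least possible cumulative bias is $\Theta(1/\alpha)$. Among rules with cumulative bias at most $B$, the least possible average regret is of order
$$T^{-1/2}\max\big\{1,\ \alpha^{-1/2}e^{-\Theta(B^2/T)}\big\}.$$
U-Clip is therefore optimal among all rules with bias $O(\sqrt T)$, and at zero margin none of these rules beats $T^{-1/4}$. To recover the rate $T^{-1/2}$ there, bias $\Theta(\sqrt{T\log T})$ is necessary and sufficient. A regularised form of U-Clip attains the trade-off. The results cover norm and coordinate clipping, with tight dependence on the dimension.

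## 1 Introduction

Clipping a stochastic gradient $g_t$ to size $\gamma$ limits the step but changes its mean. U-Clip (Elesedy and Hutter, 2023) repairs the mean by storing what was cut off in a *carry* $\Delta_t$:
$$u_t=\operatorname{clip}(g_t+\Delta_t,\gamma),\qquad \Delta_{t+1}=\Delta_t+g_t-u_t,\qquad x_{t+1}=x_t-\eta u_t .$$
Since $\Delta_t=\sum_{i<t}(g_i-u_i)$, its expectation is the cumulative bias of the updates.

Suppose each coordinate of $g_t$ is bounded by $G$ and its mean is bounded by $\gamma-\alpha$. Elesedy and Hutter bound each coordinate of the carry by $O(G^4/\alpha^3)$ in expectation. For any sequence of convex losses they deduce average regret $O(G^4d^{3/2}\gamma/(\alpha^3\sqrt T))$ at $\eta=T^{-1/2}$. Tuning $\eta$ in their proof gives order $DG^2d^{3/4}\sqrt{\gamma/(\alpha^3T)}$, where $D$ bounds the distance to the minimiser. They leave norm clipping open.

The regret of SGD involves no margin. We ask whether the margin enters through the analysis, through the algorithm, or through the requirement that updates be both bounded and unbiased on average.

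**Main Idea.** A bounded output cannot follow an unknown mean accurately near the edge of its range. The environment can therefore create an expected carry whenever it likes. It can then place the mean at the edge, where the carry drains by at most $\alpha$ per step. During this time the iterate lags behind that of SGD and pays regret.

A rule can defend itself by deliberately withholding part of the gradient, which widens its effective margin. However, it must do so at each of about $\log(\gamma/\alpha)$ scales of distance from the initial point. Withholding $w$ at each scale requires a compensating drift of $G^2/w$ per step. The total bias is then about
$$w\log(\gamma/\alpha)+G^2T/w,$$
whose minimum over $w$ is of order $G\sqrt{T\log(\gamma/\alpha)}$. We turn this heuristic into an algorithm and a matching lower bound.

**Summary.** The table gives orders of magnitude with $G,\gamma,D,d$ fixed. In the last two rows, $\alpha$ stands for $\max\{\alpha,T^{-1/2}\}$.

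| | Cumulative bias | Average regret | Optimality |
|---|---|---|---|
| U-Clip, earlier bound with $\eta$ tuned | $\alpha^{-3}$ | $\alpha^{-3/2}T^{-1/2}$ | |
| U-Clip, this paper | $\alpha^{-1}$ | $\alpha^{-1/2}T^{-1/2}$ | least bias; least regret for bias $O(\sqrt T)$ |
| Regularised U-Clip | $\sqrt{T\log(1/\alpha)}$ | $T^{-1/2}$ | least regret; least bias for that regret |

Theorem 2.1 gives the whole curve between the last two rows. The lower bound uses losses that are fixed in advance and gradients that are bounded.

### 1.1 Motivation: Unbiasedness and Harmful Lag

**Example 1.1 (Lag at zero margin).** Take $d=\gamma=1$, $T=2n$ and $x_1=0$. For $t\le n$, let $f_t(x)=x$ and let $g_t$ be uniform on $\{-1,3\}$. For $t>n$, let $f_t(x)=-x$ and $g_t=-1$. The losses sum to zero, and U-Clip has $\Delta_{t+1}=(\Delta_t+g_t-1)_+$.

In the first half the carry is a reflected random walk, so $\mathbb E\Delta_t=\Theta(\sqrt t)$. In the second half it falls by 2 per step, so its expected sum is at most $\mathbb E\Delta_{n+1}^2\le4n$. The expected average regret is
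$$\frac\eta T\Big(\sum_{t\le n}\mathbb E\Delta_t-\sum_{t>n}\mathbb E\Delta_t+\frac T2\Big)=\Theta(\eta\sqrt T).$$
At $\eta=T^{-1/2}$ this does not vanish, although the updates are unbiased on average.

**Example 1.2 (Rescaling).** The rule $u_t=\gamma g_t/G$ stays in the clip region and has the regret of SGD once $\eta$ is rescaled. Its cumulative bias is linear in $T$. Bounded updates alone thus cost nothing, and a lower bound must make use of the bias.

### 1.2 Related Work

The closest work is that of Elesedy and Hutter (2023), whose setting we adopt. Lower bounds for ordinary clipping are given by Chen et al. (2020), Koloskova et al. (2023) and Nekrasova et al. (2026). These exploit the persistent bias of a memoryless map, which a carry removes.

The carry is a form of error feedback (Seide et al., 2014). Our regret bound for U-Clip uses the usual comparison with an uncompressed iterate (Karimireddy et al., 2019). Clip21 (Khirirat et al., 2023) and DiceSGD (Zhang et al., 2024) also combine clipping with feedback, and come with upper bounds for a fixed smooth objective. We know of no earlier lower bound that relates bias to regret for clipping rules with memory.

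The scalar carry behaves like a queue, and the order $G^2/\alpha$ for its mean is familiar from Kingman (1962). We obtain it in any dimension by the hyperbolic cosine method of Pinelis (1994). Our lower bound on bias is related to obstructions for Bernoulli factories (Huber, 2016) and nonnegative unbiased estimators (Jacob and Thiery, 2015). Its proof is a likelihood comparison in the tradition of Chapman and Robbins (1951).

Pairing an entropy-like regulariser with a norm penalty is an idea we take from Jacobsen and Cutkosky (2022). In parameter-free learning, a factor $\sqrt{\log}$ is the cost of not knowing $D$ (Streeter and McMahan, 2012). Here $D$ is known, and the logarithm is that of the margin.

## 2 Theory

**General Assumptions and Notation.** Fix $T\in\mathbb N$, $D,\gamma>0$, $\alpha\ge0$ and $G\ge2\gamma$. Define
$$\bar\alpha=\max\{\alpha,\ G/\sqrt T\},\qquad \kappa=\gamma/\bar\alpha,\qquad \nu=\gamma-\bar\alpha .$$
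We assume $\kappa\ge64$, so $\nu\ge\gamma/2$. The upper bounds need only $\kappa\ge1$. The norm $\|\cdot\|$ is Euclidean, $x_1=0$, and $\mathbb E_t$ conditions on everything before $g_t$ is drawn.

An *instance* consists of deterministic convex functions $f_1,\dots,f_T$ on $\mathbb R^d$ and stochastic subgradients satisfying
$$\bar g_t:=\mathbb E_tg_t\in\partial f_t(x_t),\qquad \|g_t\|\le G,\qquad\|\bar g_t\|\le\gamma-\alpha .$$
We require $\sum_tf_t$ to have a minimiser $x_*$ with $\|x_*\|\le D$. We write $\xi_t=g_t-\bar g_t$ and
$$R_T=\frac1T\sum_{t=1}^T\big(f_t(x_t)-f_t(x_*)\big).$$

A *clipping rule* computes $u_t$, with $\|u_t\|\le\gamma$, from $g_1,\dots,g_t$ and an independent random seed. It comes with a learning rate $\eta>0$ and moves by $x_{t+1}=x_t-\eta u_t$. It may depend on all the parameters above. Set
$$U_t=\sum_{i<t}u_i,\qquad \Delta_t=\sum_{i<t}(g_i-u_i).$$
The *cumulative bias* of the rule is the supremum of $\|\mathbb E\Delta_t\|$ over instances and $t\le T+1$. Our upper bounds control the larger quantity $\mathbb E\|\Delta_t\|$, so the results hold with either definition. Finally,
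$$R^*(B)=\inf_{\text{rules with cumulative bias}\le B}\ \ \sup_{\text{instances}}\ \mathbb ER_T .$$

This describes *norm clipping*. For *coordinate clipping*, the bounds on $g_t$, $\bar g_t$, $u_t$ and $\mathbb E\Delta_t$ apply to each coordinate, while $D$ remains Euclidean.

### 2.1 Convergence Results

**Theorem 2.1 (Bias and regret).** *Let*
$$\Phi(\beta)=\frac{DG}{\sqrt T}\max\{1,\ \sqrt\kappa\,e^{-\beta}\}.$$
*There are absolute constants $c,C>0$ such that the following hold for norm clipping in every dimension.*

1. *Every clipping rule has cumulative bias at least $2^{-11}G^2/\bar\alpha$. That of U-Clip is at most $3G^2/\bar\alpha$.*
2. *For every $B\ge3G^2/\bar\alpha$,*
$$c\,\Phi\Big(\frac{CB^2}{G^2T}\Big)\ \le\ R^*(B)\ \le\ C\,\Phi\Big(\frac{cB^2}{G^2T}\Big).$$

*Both statements hold for coordinate clipping, with $\Phi$ multiplied by $\sqrt d$.*

Since $G^2/\bar\alpha\le G\sqrt T$, this and Theorem 2.4 below give the following for norm clipping.

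**Corollary 2.2.**

1. *At its best learning rate, U-Clip has worst-case regret $\Theta(DG\sqrt{\kappa/T})$. No rule with cumulative bias $O(G\sqrt T)$ improves on this order. At $\alpha=0$ it equals $D\sqrt{G\gamma}\,T^{-1/4}$.*
2. *Fix $A\ge7$. As $\kappa\to\infty$, the least cumulative bias of a rule with worst-case regret at most $ADG/\sqrt T$ is $\Theta(G\sqrt{T\log\kappa})$.*

At a fixed small margin, then, improving on the regret of U-Clip by more than a constant factor forces the bias to grow from a constant to order $\sqrt T$.

Theorem 2.1 combines a lower bound with two algorithms.

**Theorem 2.3 (Lower bound).** *Let $d=1$ and $\varepsilon=10^{-5}$, and put*
$$K=1+\frac{4B^2}{\varepsilon^2G^2T},\qquad r_B=\varepsilon^3\kappa\,e^{-2K}.\tag{1}$$
*Every clipping rule with cumulative bias at most $B$ has an instance on which*
$$\mathbb ER_T\ge\frac{DG}{16}\sqrt{\frac{\max\{1,r_B\}}T}.$$

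The second algorithm takes a parameter $r\in[1,\kappa]$. Define
$$\Lambda=\log(e\kappa/r),\qquad w=G\sqrt{T/\Lambda},\qquad b=G^2/w,\qquad \ell=bT=w\Lambda,$$
and, for $s\ge0$,
$$q(s)=r+\frac{(s-\ell)_+}w,\qquad \lambda(s)=\frac{3b}\gamma+\frac4{q(s)}\mathbf 1\{q(s)\le4\kappa\},\qquad\psi(s)=\int_0^s\lambda .$$
The regulariser is $\rho(U)=\frac12\|U\|^2+\int_0^{\|U\|}\psi$.

> **Algorithm 1: SGD with regularised U-Clip**
>
> Set $\Theta_1=U_1=0$. For $t=1,\dots,T$:
>
> 1. Receive $g_t$. Set $p_t=bU_t/\|U_t\|$ if $\|U_t\|>\ell$, and $p_t=0$ otherwise.
> 2. $\Theta_{t+1}\leftarrow\Theta_t+g_t-p_t$.
> 3. $u_t\leftarrow\arg\min_{\|u\|\le\gamma}\{\rho(U_t+u)-\langle\Theta_{t+1},u\rangle\}$.
> 4. $U_{t+1}\leftarrow U_t+u_t$ and $x_{t+1}\leftarrow x_t-\eta u_t$.

Replacing $\psi$ and $p_t$ by zero recovers U-Clip. For coordinate clipping we run one scalar copy per coordinate. Step 3 then reads $u_t=\operatorname{clip}((\rho')^{-1}(\Theta_{t+1})-U_t,\gamma)$.

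**Theorem 2.4 (Upper bounds).** *With norm clipping, for every instance and every $\eta>0$,*
$$\text{U-Clip:}\quad\mathbb ER_T\le\frac{\|x_*\|^2}{2\eta T}+4\eta\kappa G^2,\qquad\qquad\text{Algorithm 1:}\quad\mathbb ER_T\le\frac{5\|x_*\|^2}{\eta T}+2\eta rG^2 .$$
*With coordinate clipping, the last term of each bound is multiplied by $d$.*

Theorems 2.3 and 2.4 are proved in Sections 5.3 and 5.5.

*Proof of Theorem 2.1.* We begin with the upper bounds. After tuning $\eta$, the bounds of Theorem 2.4 are at most $3DG\sqrt{\kappa/T}$ and $7DG\sqrt{r/T}$. For coordinate clipping they gain a factor $\sqrt d$.

Let $\beta=B^2/(G^2T)$. If $\beta<225$, use U-Clip. Otherwise use Algorithm 1 with $r=\max\{1,\kappa e^{1-\beta/225}\}$. By Proposition 2.7 below, the cumulative bias is at most $B$ in both cases. Hence $R^*(B)\le12\,\Phi(\beta/450)$.

For $d=1$, the lower bounds are Proposition 2.7(1) and Theorem 2.3. For norm clipping, embed a scalar instance in the first coordinate. The first coordinate of $u_t$ is then a scalar rule with no larger bias.

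For coordinate clipping, take a scalar instance $(\tilde f_t,\tilde g_t)$ with distance bound $D/\sqrt d$. Set $f_t(x)=d\,\tilde f_t(\mathbf 1^\top x/d)$ and $g_t=\tilde g_t\mathbf 1$. Then $\mathbf 1^\top u_t/d$ is a scalar rule with no larger bias. The regret is $d$ times its regret, which gives the factor $\sqrt d$. ∎

### 2.2 Gradient Transformations

The Gradient Transformation lemma of Elesedy and Hutter turns a bound on the carry into an upper bound on regret. The lemma of this section turns such a bound into a lower bound.

Let $d=1$. A *schedule* is a deterministic sequence $\mu_1,\dots,\mu_n\in[-\nu,\nu]$ with $n<T/2$. It defines the following instance.

- For $t\le n$, the loss is $f_t(x)=\mu_tx$, and the gradients $g_t\in\{-G,G\}$ are independent with means $\mu_t$.
- For $t>n$, the loss is $f_t(x)=\nu|x|$, with exact subgradients.

The unique minimiser is $x_*=0$. For a given rule and $t\le n+1$, put
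$$s_t=\sum_{i<t}\mu_i,\qquad\delta_t=\mathbb E\Delta_t,\qquad v_t=\mathbb EU_t=s_t-\delta_t,\qquad L_t=-\sum_{i<t}\mu_iv_i .$$
Since $\mathbb Ex_t=-\eta v_t$ and the steps after $n$ contribute nonnegative regret,
$$\mathbb ER_T\ge\eta L_{n+1}/T.\tag{2}$$

**Lemma 2.5 (Small bias forces lag).** *Suppose a scalar rule has cumulative bias at most $B$, and $r_B\ge1$ in (1). Then some schedule has $L_{n+1}>r_BG^2T$.*

The proof is in Section 5.2. The numbers $s_t,\delta_t,v_t$ are deterministic and depend only on $\mu_1,\dots,\mu_{t-1}$. We can therefore choose $\mu_t$ using them and still obtain losses that are fixed before the run.

*Sketch Proof.* The schedule steers $s_t$ towards a target $y_t$ proportional to $e^{\delta_t/m}$, for a suitable $m$. Lemma 2.6 below prevents the rule from keeping $s_t$ on target, and the resulting gap accumulates loss at a rate of order $G^2y_t/m$. If the lemma failed, the accumulated amount would always be $O(my_t)$. Together these facts make it grow at exponential rate $G^2/m^2$. The bias bound allows total growth of only about $e^{2B/m}$, which is a contradiction for $m$ a small multiple of $G^2T/B$.

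### 2.3 Carry Bounds

The next lemma shows that the expected carry can be moved after any history.

**Lemma 2.6 (Forcing the carry).** *Fix a scalar rule, a schedule of length $t-1\ge0$, and an integer $n\ge G^2/\gamma^2$ with $t-1+n<T/2$. There is $\mu\in[-\nu,\nu]$ such that appending $n$ copies of $\mu$ gives*
$$|\delta_{t+n}-\delta_t|\ge G\sqrt n/16-n\bar\alpha .$$

**Proposition 2.7 (Carry bounds).**

1. *For every scalar rule, some constant schedule has $|\delta_{n+1}|\ge2^{-11}G^2/\bar\alpha$.*
2. *U-Clip has $\mathbb E\|\Delta_t\|\le3G^2/\bar\alpha$ for all $t\le T+1$.*
3. *Algorithm 1 has $\mathbb E\|\Delta_t\|\le15\,G\sqrt{T\log(e\kappa/r)}$ for all $t\le T+1$.*

*For coordinate clipping, parts 2 and 3 hold for each coordinate.*

The proofs are in Sections 5.1 and 5.4. Part 2 supplies the carry bound for norm clipping that Elesedy and Hutter left open, and it does not depend on the dimension.

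## 3 Conclusion

The guarantees for U-Clip improve to bias $G^2/\bar\alpha$ and regret $DG\sqrt{\gamma/(\bar\alpha T)}$, and no further. The remaining dependence on the margin is shared by every rule with bias $O(G\sqrt T)$. Beyond that point, the excess factor in the regret decays exponentially in $B^2/(G^2T)$.

The regret lower bound concerns the setting of the original theory: losses that may vary over time, and SGD with a constant learning rate. We make no such claim for a single fixed objective. The absolute constants have not been optimised.

## 4 Suggestions for Future Work

- Find the sharp constant in the exponent of Theorem 2.1. At zero margin this would give the exact power of $T$ in the regret for $B=G\sqrt{\theta T\log T}$.
- Attain the trade-off without knowing $T$ or $\alpha$.
- Determine the trade-off for heavy-tailed noise, and for noise much smaller than $\gamma$.
- Extend the lower bound to base optimisers with momentum or adaptive steps.

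## 5 Omitted Proofs

### 5.1 Proof of Lemma 2.6

Put $\zeta=G/(2\sqrt n)\le\gamma/2\le\nu$. The three means $\mu^{(j)}=\nu-j\zeta$, for $j=0,1,2$, lie in $[-\nu,\nu]$.

Under $\mu^{(j)}$, the gradient $\sigma G$ with $\sigma=\pm1$ has probability $\pi_j(\sigma)=(1+\sigma\mu^{(j)}/G)/2\ge1/4$. These probabilities are in arithmetic progression, so
$$\pi_1^2=\pi_0\pi_2+\frac{\zeta^2}{4G^2}\le\Big(1+\frac1n\Big)\pi_0\pi_2 .$$
The laws $P_j$ of the block of $n$ gradients therefore satisfy $P_1^2\le eP_0P_2$ pointwise.

Consider the expectation of $\sum_{i=t}^{t+n-1}(\gamma-u_i)$ given the block. It is a nonnegative function of the block. This function does not depend on $j$, because the earlier gradients and the seed are independent of the block. Let $M_j$ be its mean under $P_j$. The Cauchy–Schwarz inequality gives
$$M_1^2\le eM_0M_2 .$$

Let $d_j$ be the value of $\delta_{t+n}-\delta_t$ under $\mu^{(j)}$. By the definition of the carry,
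$$M_j=n\gamma-n\mu^{(j)}+d_j=jn\zeta+(d_j+n\bar\alpha).$$
If $|d_j+n\bar\alpha|\le n\zeta/8$ for all three $j$, then $(7/8)^2\le e\,(1/8)(17/8)$. This says $49\le17e$, which is false. So some $j$ has
$$|d_j|\ge n\zeta/8-n\bar\alpha=G\sqrt n/16-n\bar\alpha. \qquad ∎$$

### 5.2 Proof of Lemma 2.5

Suppose that $L_{n+1}\le r_BG^2T$ for every schedule. With $K$ as in (1), define
$$m=\varepsilon G\sqrt{T/K},\qquad \ell_1=\varepsilon\kappa m/\sqrt K,\qquad\ell_0=e^{-K}\ell_1 .$$
Using $K^{3/2}\le e^K$ and $r_B\ge1$, we have
$$mK\ge2B,\qquad m\ell_0\ge r_BG^2T,\qquad \ell_0\ge2000\,m.\tag{3}$$
Using $K\ge1$ and $\kappa\le\gamma\sqrt T/G$, we have
$$2\ell_1\le\kappa m,\qquad\ell_1\le\gamma m^2/G^2\le\varepsilon^2\gamma T.\tag{4}$$
Together these give $m\ge2000\,G^2/\gamma\ge\gamma$, and so $\gamma\le\ell_0/2000$.

**Step 1: the start of the schedule.** Begin with $\lceil\ell_0/\nu\rceil\le3\varepsilon^2T$ equal positive means that sum to $\ell_0$. Let $t_0$ be the next time, so that $s_{t_0}=\ell_0$. From then on we will maintain
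$$s_t\in[\ell_0/2,\ 2\ell_1].\tag{5}$$
For $t\ge t_0$, define the target, the gap and the gain by
$$y_t=\ell_0e^{(\delta_t+B)/m},\qquad z_t=m\log\frac{y_t}{s_t}=\delta_t+B-m\log\frac{s_t}{\ell_0},\qquad J_t=\sum_{t_0\le i<t}\mu_iz_i .$$
Since $|\delta_t|\le B$, the first inequality in (3) gives $y_t\in[\ell_0,\ell_1]$.

**Step 2: rounds of guaranteed gain.** We claim that from any time $t\le t_0+T/8$ at which (5) holds, we can append a *round* of $k$ steps which preserves (5) and satisfies
$$1\le k\le\frac{m^2}{G^2},\qquad J_{t+k}-J_t\ge10^{-6}\,\frac{kG^2y_t}m.\tag{6}$$
As $m^2/G^2\le\varepsilon^2T$, all schedules considered in this step are shorter than $T/4$.

Write $y=y_t$ and put
$$\tau=\frac{Gy}{1000\,\gamma m},\qquad n=\lfloor\tau^2\rfloor,\qquad h=\frac{G\sqrt n}{40},\qquad a=\frac{3\gamma m}y=\frac{3G}{1000\,\tau}.$$
By (3) and (4), $4\le 2G/\gamma\le\tau\le m/(1000\,G)$. In particular $\tau/2\le\sqrt n\le\tau$. It follows that
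$$\frac{G^2}{\gamma^2}\le n\le\frac{m^2}{5G^2},\qquad n\gamma\le10^{-6}y,\qquad h\le\frac m{40000},\qquad na\le\frac h8,\qquad\frac{\nu h}5\ge10^{-6}\frac{G^2y}m.\tag{7}$$
It therefore suffices to gain $k\nu h/5$ in $k\le5n$ steps.

*Case $|z_t|\ge h$.* Take one step with $\mu_t=\nu\operatorname{sign}(z_t)$. The gain is at least $\nu h$. The step moves $s_t$ towards $y\in[\ell_0,\ell_1]$ and overshoots by at most $\gamma$, so (5) is preserved.

*Case $|z_t|<h$.* We have $s_t=ye^{-z_t/m}$. By (7), every continuation of at most $5n$ steps keeps $s_i$ in $[y/2,2y]$, and so preserves (5). On this interval $m\log s_i$ changes by at most $2\gamma m/y$ per step. Also $\bar\alpha=\gamma/\kappa\le\gamma m/y$ by (4). These two quantities sum to at most $a$.

Lemma 2.6 now provides a continuation of $n$ steps with
$$|z_{t+n}-z_t|\ge G\sqrt n/16-na>2h .$$
Follow it only until the first time $t'\le t+n$ at which $|z_{t'}|\ge h$. The gain up to this point is at least $-n\nu h$.

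Next take $4n$ steps with $\mu_i=\sigma\nu$, where $\sigma=\operatorname{sign}(z_{t'})$. During these steps
$$\sigma(\delta_{i+1}-\delta_i)=\nu-\sigma\mathbb Eu_i\ge-\bar\alpha .$$
Thus $\sigma z_i$ falls by at most $a$ per step and remains at least $h-4na\ge h/2$. These steps gain at least $2n\nu h$. The whole round gains at least $n\nu h\ge k\nu h/5$, which proves the claim.

Append rounds until they first total at least $T/8$ steps. The resulting schedule is shorter than $T/4$.

**Step 3: the gain is bounded by the target.** We show that at every time $t\ge t_0$ along this schedule,
$$J_t\le3my_t.\tag{8}$$

Cut the schedule after $t-1$ steps. Append $N=\lceil|v_t|/\gamma\rceil\le t-1$ copies of $-\nu\operatorname{sign}(v_t)$. The result is shorter than $T/2$, so it is a schedule. Since $v_i$ moves by at most $\gamma$ per step, the new steps increase $L$ by at least
$$\nu\sum_{j=0}^{N-1}(|v_t|-j\gamma)\ge\frac{\nu v_t^2}{2\gamma}=\Big(1-\frac1\kappa\Big)\frac{v_t^2}2 .$$
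Our supposition and (3) therefore give
$$L_t+\Big(1-\frac1\kappa\Big)\frac{v_t^2}2\le m\ell_0 .$$

Substituting $v_i=s_i-\delta_i$, and using $\kappa\ge2$,
$$L_t=\sum_{i<t}\Big(\mu_i\delta_i+\frac{\mu_i^2}2\Big)-\frac{s_t^2}2,\qquad\Big(1-\frac1\kappa\Big)\frac{v_t^2}2\ge\frac{s_t^2}2-s_t\delta_t-\frac{s_t^2}\kappa .$$
By (4) and (5), $s_t^2/\kappa\le ms_t$. Adding and subtracting $Bs_t$, we obtain
$$\sum_{i<t}\Big(\mu_i(\delta_i+B)+\frac{\mu_i^2}2\Big)\le m\ell_0+s_t(\delta_t+B)+ms_t.\tag{9}$$

The terms with $i<t_0$ are nonnegative. For the others, let $F(s)=ms\log(s/\ell_0)-ms$, so that $\delta_i+B=z_i+F'(s_i)$. On the interval (5) we have $F''(s)=m/s\le1$, and hence
$$\mu_iF'(s_i)+\mu_i^2/2\ge F(s_{i+1})-F(s_i).$$
The left side of (9) is therefore at least
$$J_t+F(s_t)-F(\ell_0)=J_t+s_tF'(s_t)-ms_t+m\ell_0 .$$
Rearranging gives
$$J_t\le s_t(z_t+2m)=my_t\,(2+z_t/m)\,e^{-z_t/m}.$$
Since $(2+x)e^{-x}\le e$ for all real $x$, this proves (8).

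**Step 4: exponential growth.** Put $Q_t=J_t+m\ell_0$. Then $Q_{t_0}=m\ell_0$, and (8) gives $Q_t\le4my_t$. By (6), a round of length $k$ multiplies $Q$ by at least
$$1+\frac{10^{-6}}4\cdot\frac{kG^2}{m^2}\ge\exp\Big(10^{-7}\,\frac{kG^2}{m^2}\Big).$$
The rounds total at least $T/8$ steps, and $TG^2/m^2=10^{10}K$. So the final value of $Q$ is at least $e^{125K}m\ell_0$. It is also at most $4m\ell_1=4e^Km\ell_0$. As $K\ge1$, this is a contradiction. ∎

### 5.3 Proof of Theorem 2.3

**The bound $DG/(16\sqrt T)$.** This is the classical statistical lower bound (Nemirovski and Yudin, 1983). We verify it for our class of instances.

Let $\zeta=G/(4\sqrt T)\le\nu$. Consider the two instances with $f_t=f_\pm$, where $f_\pm(x)=\zeta|x\mp D|$. The gradients take values in $\{-G,G\}$ and have mean $\zeta\operatorname{sign}(x_t\mp D)$.

Given the past, the two probabilities of $g_t=G$ lie in $[1/4,3/4]$ and differ by at most $\zeta/G$. Their Kullback–Leibler divergence is thus at most $16\zeta^2/(3G^2)=1/(3T)$. By the chain rule and Pinsker's inequality, the two runs are within total variation distance $1/2$.

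Hence $\mathbb P_+(x_t\le0)+\mathbb P_-(x_t>0)\ge1/2$ for every $t$. The two expected regrets sum to at least $\zeta D/2$, so one of them is at least $DG/(16\sqrt T)$.

**The case $r_B\ge1$.** Let $\eta_0=D/(G\sqrt{r_BT})$. If $\eta\ge\eta_0$, then Lemma 2.5 and (2) give an instance with
$$\mathbb ER_T\ge\eta r_BG^2\ge DG\sqrt{r_B/T}.$$

If $\eta<\eta_0$, take $f_t(x)=\nu|x-D|$ with exact subgradients. Since $|x_t|\le\eta\gamma(t-1)$, at least $\min\{T,D/(2\eta\gamma)\}$ iterates have loss at least $\nu D/2\ge\gamma D/4$. Thus
$$R_T\ge\min\Big\{\frac{\gamma D}4,\ \frac{D^2}{8\eta T}\Big\}\ge\frac{DG}8\sqrt{\frac{r_B}T}.$$
The last step uses $\sqrt{r_B}\le\kappa\le\gamma\sqrt T/G$. ∎

### 5.4 Proof of Proposition 2.7

Parts 2 and 3 share a drift inequality. Note that $\|\xi_t\|\le2G$ and $\mathbb E_t\|\xi_t\|^2\le G^2$.

**Lemma 5.1.** *Let $W_1=0$, and suppose that*
$$\|W_{t+1}\|\le(\|W_t+\xi_t\|-a_t)_+,$$
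*where $W_t$ and $a_t\ge0$ are determined before $g_t$ is drawn. Then $\mathbb E\|W_t\|\le G\sqrt T$ for $t\le T+1$. Moreover, for any $w\ge2G$, with $b=G^2/w$, $Z_t=\|W_t\|/w$ and $H_t=\cosh Z_t-1$,*
$$\mathbb E_t\big[wH_{t+1}+a_t\sinh Z_{t+1}\big]\le(w+b)H_t+b.\tag{10}$$

*Proof.* The first claim follows from $\mathbb E_t\|W_{t+1}\|^2\le\|W_t\|^2+G^2$.

The function $\chi(x)=\cosh\|x\|$ is smooth. Its Hessian has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$, both at most $\chi(x)$. Also $\chi(x+v)\le e^{\|v\|}\chi(x)$. For $\|v\|\le1$, Taylor's formula and $\int_0^1(1-s)e^s\,ds<1$ give
$$\chi(x+v)\le(1+\|v\|^2)\chi(x)+\langle\nabla\chi(x),v\rangle .$$
So $Z'=\|W_t+\xi_t\|/w$ satisfies $\mathbb E_t\cosh Z'\le(1+b/w)\cosh Z_t$.

Either $Z_{t+1}=0$ or $Z'\ge Z_{t+1}+a_t/w$. In both cases
$$\cosh Z'\ge\cosh Z_{t+1}+(a_t/w)\sinh Z_{t+1}.$$
Combining the last two inequalities gives (10). ∎

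Below we use $\sinh Z_t\ge\max\{Z_t,H_t\}$ and $H_t\ge Z_t^2/2$.

**Part 1.** Take $n=\lfloor(G/(32\bar\alpha))^2\rfloor\le T/1024$. Since $\kappa\ge64$, we have $G/(32\bar\alpha)\ge2G/\gamma\ge4$. So $\sqrt n\ge G/(64\bar\alpha)\ge G/\gamma$. Lemma 2.6 with $t=1$ gives
$$|\delta_{n+1}|\ge G\sqrt n/32\ge2^{-11}G^2/\bar\alpha .$$

**Part 2.** U-Clip satisfies
$$\|\Delta_{t+1}\|=(\|\Delta_t+g_t\|-\gamma)_+\le(\|\Delta_t+\xi_t\|-\alpha)_+ .$$
Lemma 5.1 gives $\mathbb E\|\Delta_t\|\le G\sqrt T$.

If $\alpha>0$, also apply (10) with $w=2G^2/\alpha$, so that $a_t=\alpha=2b$. This gives
$$(w+2b)\,\mathbb EH_{t+1}\le(w+b)\,\mathbb EH_t+b .$$
By induction $\mathbb EH_t\le1$, and so $\mathbb E\|\Delta_t\|\le\sqrt2\,w\le3G^2/\alpha$. The smaller of the two bounds is at most $3G^2/\bar\alpha$.

**Part 3.** Now $w$ and $b$ are the parameters of Algorithm 1. From $1\le\sqrt\Lambda\le\kappa\le\gamma\sqrt T/G$ we get
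$$G/\sqrt T\le b\le\gamma,\qquad w\ge2G\ge4\gamma,\qquad0<\lambda\le7 .$$
The function $\lambda$ is nonincreasing, so $s\mapsto\int_0^s\psi-\lambda(R)s^2/2$ is convex and nondecreasing on $[0,R]$. Therefore $\rho$ is $(1+\lambda(R))$-strongly convex on the ball of radius $R$ about the origin.

Set $W_t=\Theta_t-\nabla\rho(U_t)$ and $q_t=q(\|U_t\|)$. By the optimality of $u_t$, either $W_{t+1}=0$ or $u_t=\gamma W_{t+1}/\|W_{t+1}\|$. In the second case,
$$\begin{aligned}\gamma\|W_{t+1}\|&=\langle u_t,W_t+g_t-p_t\rangle-\langle u_t,\nabla\rho(U_{t+1})-\nabla\rho(U_t)\rangle\\&\le\gamma\big(\|W_t+\xi_t\|+\gamma-\alpha+b\big)-\gamma^2\big(1+\lambda(\|U_t\|+\gamma)\big).\end{aligned}$$

We claim that
$$\alpha-b+\gamma\lambda(\|U_t\|+\gamma)\ge b+3\gamma/q_t .$$
Indeed, $q':=q(\|U_t\|+\gamma)\le q_t+\frac14\le\frac54q_t$. If $q'\le4\kappa$, the left side is at least $2b+16\gamma/(5q_t)$. Otherwise the left side equals $\alpha+2b$, and $q_t>3\kappa$ gives $3\gamma/q_t\le\bar\alpha\le\alpha+b$. The claim holds in both cases.

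Thus $W_t$ satisfies the hypothesis of Lemma 5.1 with
$$a_t=b+3\gamma/q_t.\tag{11}$$

The carry decomposes as
$$\Delta_t=W_t+\sum_{i<t}p_i+\big(\nabla\rho(U_t)-U_t\big).$$
The first term has expected norm at most $G\sqrt T\le\ell$. The second has norm at most $bT=\ell$. The third has norm
$$\psi(\|U_t\|)\le\psi(\gamma T)\le3bT+\frac{4\ell}r+4w\log\frac{4\kappa}r\le13\ell,$$
because $\log(4\kappa/r)\le\frac32\Lambda$. The total is $15\ell=15\,G\sqrt{T\Lambda}$.

Parts 2 and 3 used only the bounds on $g_t$ and $\bar g_t$, so they also apply to each coordinate separately. ∎

### 5.5 Proof of Theorem 2.4

By convexity, $T\,\mathbb ER_T\le\mathbb E\sum_t\langle g_t,x_t-x_*\rangle$. We bound the right side for an arbitrary fixed $x_*$, using only the bounds on $g_t$ and $\bar g_t$. The coordinate version then follows by summing the scalar bounds.

**U-Clip.** With $S_t=\sum_{i<t}g_i$ we have $x_t=\eta(\Delta_t-S_t)$. Hence
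$$\sum_t\langle g_t,x_t-x_*\rangle=-\frac\eta2\|S_{T+1}\|^2-\langle S_{T+1},x_*\rangle+\frac\eta2\sum_t\|g_t\|^2+\eta\sum_t\langle g_t,\Delta_t\rangle .$$
The first two terms sum to at most $\|x_*\|^2/(2\eta)$, and the third is at most $\eta TG^2/2$. By Proposition 2.7(2),
$$\mathbb E\langle g_t,\Delta_t\rangle=\mathbb E\langle\bar g_t,\Delta_t\rangle\le3\kappa G^2 .$$
This gives the first bound.

**Algorithm 1.** Keep the notation of Section 5.4, Part 3, and let $\varphi(U)=b(\|U\|-\ell)_+$. Then $p_t\in\partial\varphi(U_t)$ and $G^2q_t=rG^2+\varphi(U_t)$.

Multiply (10) by $q_t$ and use (11):
$$\mathbb E_t\big[\big((w+b)q_t+2\gamma\big)H_{t+1}+\gamma Z_{t+1}\big]\le(w+b)q_tH_t+bq_t .$$
Since $(w+b)(q_{t+1}-q_t)\le(w+b)\gamma/w\le2\gamma$, this implies
$$\mathbb E_t\big[(w+b)q_{t+1}H_{t+1}+\gamma Z_{t+1}\big]\le(w+b)q_tH_t+bq_t .$$
Sum over $t$ and multiply by $w$. Using $q_{T+1}\ge1$ and $W_1=0$, we get
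$$\frac12\mathbb E\|W_{T+1}\|^2+\gamma\sum_{t=1}^T\mathbb E\|W_t\|\le rG^2T+\sum_{t=1}^T\mathbb E\varphi(U_t).\tag{12}$$

Let $V=-x_*/\eta$, so that $x_t-x_*=\eta(V-U_t)$. Define $\Psi_t=\langle\Theta_t,V-U_t\rangle+\rho(U_t)$, which has $\Psi_1=0$. Convexity of $\rho$ gives
$$\Psi_{t+1}-\Psi_t\ge\langle g_t-p_t,V-U_t\rangle-\langle W_t+g_t-p_t,u_t\rangle .$$
The last inner product is at most $\gamma\|W_t\|+\gamma(G+b)\le\gamma\|W_t\|+G^2$. Convexity of $\varphi$ gives $\langle p_t,V-U_t\rangle\le\varphi(V)-\varphi(U_t)$. Since $\rho$ is 1-strongly convex,
$$\Psi_{T+1}\le\rho(V)+\langle W_{T+1},V-U_{T+1}\rangle-\tfrac12\|V-U_{T+1}\|^2\le\rho(V)+\tfrac12\|W_{T+1}\|^2 .$$

Sum over $t$, take expectations and apply (12). The terms $\varphi(U_t)$ cancel, leaving
$$\mathbb E\sum_t\langle g_t,V-U_t\rangle\le\rho(V)+T\varphi(V)+(r+1)G^2T .$$
Finally, $\rho(V)\le4\|V\|^2$ because $\lambda\le7$, and $T\varphi(V)=\ell(\|V\|-\ell)_+\le\|V\|^2/4$. Multiplying by $\eta/T$ gives the second bound. ∎
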